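# Smoothness Thresholds for Disentanglement and Cartesian-Product Extrapolation with Additive Decoders

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the limits of the global guarantees for additive decoders. Lachapelle et al. state that exact reconstruction with a $C^2$ additive decoder yields disentanglement and Cartesian-product extrapolation on every regularly closed, path-connected latent support. We show that both conclusions can fail, already for two objects with three and two latent variables. What is missing is smoothness. Let $k_1\ge k_2$ be the two largest block sizes and let $\kappa=\min\{k_1,k_2+1\}$. With fewer than $\kappa$ derivatives, every smooth, sufficiently nonlinear ground truth has a support on which a decoder reconstructs exactly, is disentangled, and extrapolates to wrong images. With $\kappa$ derivatives, both guarantees hold. The one exception occurs when the three largest blocks have equal size, where our proof needs either one more derivative or objects with independent spans. We also treat supports with gaps of size $\varepsilon$. For two objects, or any number of objects with independent spans, the worst-case extrapolation error of $s$-smooth decoders is $\varepsilon^{(s-\kappa_s)_++o(1)}$, where $\kappa_s=\min\{k_1,k_2s/(s-1)\}$.

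## 1 Introduction

An additive decoder renders a scene as a sum of images, one for each block of latent variables. Lachapelle et al. [3] showed that this structure identifies the blocks locally. They went on to argue that it identifies them globally, and that the decoder then renders unseen combinations of objects correctly. The appeal of their result lies in how little it asks of the latent support, which need only be regularly closed and path-connected.

The local result says that each learned block reproduces a true block up to an additive offset. The offsets cancel on the training data, so reconstruction does not reveal them. Extrapolation combines blocks taken from different training points, and it needs the offsets to agree across the support. We ask when they must agree, and by how much they can differ otherwise.

### 1.1 Contributions

Our first contribution is a family of counterexamples (Theorem 1). They satisfy every hypothesis of the global theorem of [3] and of its extrapolation corollary, and they violate the conclusions. They exist for every smoothness $2<s<\kappa$.

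Our second contribution is a matching positive result (Theorem 2). It allows arbitrary path-connected supports, and the smoothness it requires does not grow with the number of objects.

Our third contribution is quantitative (Theorem 3 and Corollary 4). The same obstruction sets the error rate on finite unions of convex sets with small gaps. It also limits stability on connected supports when reconstruction is only approximate.

**Notation.** The latent vector is $z=(z_1,\dots,z_\ell)\in\mathbb R^d$, with $\ell\ge2$ and $z_j\in\mathbb R^{k_j}$. Blocks are ordered so that $k_1\ge\dots\ge k_\ell$, and $k_3=0$ if $\ell=2$. We write $Z_j$ for the projection of a set $Z$ on block $j$, and $\mathrm{CPE}(Z)=\prod_jZ_j$. For $s=r+\sigma$ with $r$ an integer and $0<\sigma\le1$, the class $\mathrm{Lip}(s)$ consists of the functions with bounded derivatives up to order $r$ whose $r$-th derivative is $\sigma$-Hölder. Finally,

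$$\kappa=\min\{k_1,\;k_2+1\},\qquad \kappa_s=\min\Big\{k_1,\;\frac{k_2s}{s-1}\Big\}.$$

Note that $s<\kappa$ if and only if $s<\kappa_s$.

## 2 Background & Literature review

**The global argument of [3].** Step 2 in the proof of Theorem 2 of [3] shows that the offsets have zero derivative on the support, and then integrates along a continuously differentiable path. Path-connectedness only supplies a continuous path. The argument is sound when any two points of the support are joined by a rectifiable path. The local Theorem 1 of [3] is unaffected, and we use it.

**Later local-to-global results.** Subsequent work imposes more on the support. Wiedemer et al. [9] assume convexity. Brady et al. [2] add path-connectedness of slices in their disentanglement theorem. Matthes et al. [4] work on open, simply connected sets with connected slices. To our knowledge, no earlier result relates the admissible supports to smoothness and block sizes, or gives an optimal rate across gaps.

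**Functions that vary along critical sets.** Whitney [8] constructed a function that is not constant on an arc of critical points. Morse [5] proved that this is impossible for $C^d$ functions on $\mathbb R^d$. Norton [6] built such functions on fractal quasi-arcs, and Yomdin [10] gave quantitative bounds on critical values. Our construction uses the idea of Whitney and Norton, and our covering arguments are in the tradition of Morse and Yomdin. One estimate uses summation by parts, as in Young integration [11].

Applied directly, Morse's theorem would ask for $d=\sum_jk_j$ derivatives. The new points here are the reduction to individual blocks, the loss of one derivative when an offset moves tangentially, and the fact that two blocks cannot both exploit this loss.

## 3 Smoothness, disentanglement & extrapolation

A map $f$ is *additive* if $f(z)=\sum_jf_j(z_j)$. Let $W(z)$ be the matrix whose columns are the first and second partial derivatives of all the $f_j$ at $z_j$, with each mixed derivative listed once. Following [3], $f$ is *sufficiently nonlinear* at $z$ if $W(z)$ has full column rank.

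**Definition 1 (Instance).** An instance consists of the following.

1. An additive $C^2$-diffeomorphism $f$ from an open subset of $\mathbb R^d$ onto its image in $\mathbb R^n$.
2. A latent distribution whose support $Z$ lies in this open set and is regularly closed, meaning that $Z$ is the closure of its interior $Z^\circ$. The map $f$ is sufficiently nonlinear on $Z$, and each $f_j$ is injective on $Z_j$.
3. An additive $C^2$-diffeomorphism $\hat f$ from $\mathbb R^d$ onto its image, and a continuous encoder $\hat g$, with $\hat f(\hat g(x))=x$ on $f(Z)$.

We write $u=\hat g\circ f$ and $\hat Z=u(Z)$. The instance is of class $C^r$, or $\mathrm{Lip}(s)$, if both decoders are so locally.

When $Z$ is path-connected, these are the hypotheses of [3, Theorem 2]. Each $\hat f_j$ is automatically injective.

**Definition 2 (Guarantees).** An instance is *disentangled* if there is a permutation $\pi$ of the blocks such that, on $Z$, each $z_j$ is a function of $u_{\pi(j)}(z)$. It *extrapolates* if $\hat f(\mathrm{CPE}(\hat Z))=f(\mathrm{CPE}(Z))$, where $f$ is evaluated by its additive formula. It *identifies the blocks* if there are a permutation $\pi$, bijections $\bar u_j:Z_j\to\hat Z_{\pi(j)}$, and constants $c_j$ with sum zero such that

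$$u_{\pi(j)}(z)=\bar u_j(z_j),\qquad \hat f_{\pi(j)}(\bar u_j(z_j))=f_j(z_j)+c_j\qquad(z\in Z).$$

The last property implies the other two.

### 3.1 Failure below the threshold

**Theorem 1 (Counterexamples).** *Let $2<s<\kappa$.*

*(a) Let $f$ be any $C^\infty$ additive diffeomorphism onto its image that is sufficiently nonlinear at some point. Then $f$ is the ground truth of a $\mathrm{Lip}(s)$ instance with compact, path-connected support that is disentangled but does not extrapolate. Moreover, $\mathrm{CPE}(Z)$ lies in the domain of $f$, and $\hat f(\mathrm{CPE}(\hat Z))$ contains a point outside the whole image of $f$.*

*(b) There is a $\mathrm{Lip}(s)$ instance with compact, path-connected support and a $C^\infty$ learned decoder that is not disentangled.*

The proof is in Appendix A.2.

**Example 1 (Two objects).** Take blocks of sizes 3 and 2. Let $f:\mathbb R^5\to\mathbb R^{14}$ list all monomials of degrees one and two within each block. Here $\kappa=3$, so Theorem 1(a) gives a $C^2$ counterexample with a quadratic ground truth.

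**No other learner can avoid the failure.** In part (a), the constructed $\hat f$ is sufficiently nonlinear, and $\hat Z$ is regularly closed and path-connected. So $(f,Z)$ and $(\hat f,\hat Z)$ are two admissible ground truths. They generate the same distribution of observations and have different sets of recombined images.

**Why this threshold?** The offsets sum to zero, so at least two of them must move together. For $C^r$ decoders, an offset moving in an arbitrary direction is flat to order $r$ as a function of its block. This is possible when $k_j>r$. An offset that slides along the tangent space of its own block need only be flat to order $r-1$, which is possible when $k_j>r-1$. The tangent spaces of two blocks are independent, so only one of the two can slide. This suggests the conditions $k_1>r$ and $k_2>r-1$.

### 3.2 From local to global at the threshold

Let $V_j$ be the span of the columns of $Df_j(p)$, over all $p$. We say that $f$ has *independent spans* if the sum of the $V_j$ is direct. This holds in Example 1, and whenever the objects occupy different pixels or colour channels.

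**Theorem 2 (Sufficient smoothness).** *Let $r\ge\max\{2,\kappa\}$ be an integer. Suppose that $r>k_3$, or that $f$ has independent spans. Then every $C^r$ instance with path-connected support identifies the blocks.*

The proof is in Appendix A.3. Given $r\ge\kappa$, the condition $r>k_3$ fails only when $r=k_1=k_2=k_3$. Outside that case, Theorems 1 and 2 show that the guarantees hold for all $C^r$ instances with path-connected support **if and only if $r\ge\kappa$**. For independent spans, this equivalence holds for every partition.

For the $C^2$ hypothesis of [3], the outcome is as follows.

| Block sizes | Disentanglement and extrapolation |
|---|---|
| $k_2=1$ | Hold |
| $k_1=k_2=2$ and $k_3\le1$ | Hold |
| $k_1=k_2=k_3=2$ | Hold for independent spans, open otherwise |
| $k_1\ge3$ and $k_2\ge2$ | Can fail |

The experiments in [3] use sizes $(1,1)$ and $(2,2)$, both of which are in the valid range.

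### 3.3 Supports with small gaps

The supports in Theorem 1 are fractal, but the obstruction also appears on simple sets. An *$\varepsilon$-chain* is a finite sequence whose steps have length at most $\varepsilon$. A set is *$\varepsilon$-connected* if any two of its points are joined by an $\varepsilon$-chain in the set.

Fix a closed cube $Q$ centred at the origin. Fix a $C^\infty$ additive $f$ that is an embedding and is sufficiently nonlinear on a neighbourhood of $2Q$. Fix $s>2$ and a sufficiently large $L=L(f,Q,s)$. Let $\mathcal F$ be the set of additive maps $\hat f$ on $2Q$ that have $\mathrm{Lip}(s)$ norm at most $L$ and satisfy $|\hat f(y)-\hat f(y')|\ge|y-y'|/L$. Define

$$\mathrm{Err}(\varepsilon)=\sup\ d_{\mathrm H}\big(\hat f(\mathrm{CPE}(\hat Z)),\,f(\mathrm{CPE}(Z))\big).$$

Here $d_{\mathrm H}$ is the Hausdorff distance and $\hat Z=\hat f^{-1}(f(Z))$. The supremum runs over all regularly closed, $\varepsilon$-connected $Z\subseteq Q$ and all $\hat f\in\mathcal F$ with $f(Z)\subseteq\hat f(Q)$.

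**Theorem 3 (Extrapolation across gaps).** *As $\varepsilon\to0$:*

*(a) $\mathrm{Err}(\varepsilon)\ge\varepsilon^{(s-\kappa_s)_++o(1)}$, already for supports that are finite unions of products of balls. If $s<\kappa$, the lower bound is a positive constant.*

*(b) $\mathrm{Err}(\varepsilon)\le C\varepsilon^{\,s-k_2s/(s-1)}$.*

*(c) If $\ell=2$ or $f$ has independent spans, then $\mathrm{Err}(\varepsilon)\le C\varepsilon^{\,s-k_1}$.*

*Consequently $\mathrm{Err}(\varepsilon)=\varepsilon^{(s-\kappa_s)_++o(1)}$ if $\ell=2$, if $f$ has independent spans, or if $k_1\ge k_2s/(s-1)$.*

**Corollary 4 (Approximate reconstruction).** *For small $\varepsilon$, there are a connected support that is a finite union of convex bodies, a decoder in $\mathcal F$, and a continuous encoder with two properties. The reconstruction error is uniformly $O(\varepsilon^s)$. Some recombined image lies at distance at least $\varepsilon^{(s-\kappa_s)_++o(1)}$ from $f(2Q)$. If $s<\kappa$, this distance is at least a positive constant.*

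Thus, below the threshold, no stability bound holds uniformly over such supports. Both proofs are in Appendix A.4.

## 4 Conclusion

On a general connected support, additivity and local identifiability do not suffice for extrapolation. The decoders must also be smooth enough, to a degree set by the two largest objects.

Two cases remain unresolved, both with at least three blocks and dependent spans. We do not know whether $C^k$ suffices when $k_1=k_2=k_3=k\ge2$, although $C^{k+1}$ does. When $k_1<k_2s/(s-1)$, our bounds on the exponent in Theorem 3 need not match.

# Appendix

## A Counterexamples and Extrapolation Analysis

### A.1 Useful definitions and lemmas

Let $T_j(p)$ be the range of $Df_j(p)$, and let $N_j(p)$ be the orthogonal projector onto $T_j(p)^\perp$. The constant $C$ may change from line to line. We use two published results.

**Lemma 5 (Snowflake arcs [1, Proposition 4.4]).** *If $\alpha=1$ or $1<\alpha<k$, there are $\gamma:[0,1]\to\mathbb R^k$ and $a>0$ such that*

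$$a|t-t'|^{1/\alpha}\le|\gamma(t)-\gamma(t')|\le a^{-1}|t-t'|^{1/\alpha}.$$

**Lemma 6 (Whitney extension [7, Chapter VI, Theorem 4]).** *Let $s=r+\sigma$ with $0<\sigma\le1$, and let $E\subseteq\mathbb R^k$ be closed. For $y\in E$, let $P_y$ be a polynomial of degree at most $r$. Suppose that, for $0\le i\le r$ and $y,y'\in E$,*

$$\|D^iP_y(y)\|\le A,\qquad\|D^i(P_y-P_{y'})(y)\|\le A|y-y'|^{s-i}.$$

*Then some $H\in\mathrm{Lip}(s)$ on $\mathbb R^k$ has Taylor polynomial $P_y$ at each $y\in E$, and has norm at most $CA$. The constant $C$ does not depend on $E$.*

### A.2 Proof of Theorem 1

Steps 1–3 give a construction for any $s>2$, which we reuse for Theorem 3. Let $f$ and $Q$ be as in Section 3.3. Under the hypothesis of Theorem 1(a), this can be arranged by translating the latent space and choosing $Q$ small.

Let $e$ be a unit vector in block 2. Since $Df(0)$ is injective, we can choose closed balls $U_j\subseteq\frac12Q_j$, centred at $0$ and of diameter at most $1/2$, with the following property.

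$(\ast)$ If $A$ is any average of $Df_1$ over $U_1$, then no average of $D_ef_2$ over $U_2$ lies in $\operatorname{range}(A)+\sum_{j\ge3}T_j(0)$.

Averages here are taken with respect to arbitrary probability measures.

**Step 1 - The support.** Choose $\alpha=1$ or $1<\alpha<\kappa_s$, and put

$$\alpha_1=\alpha,\qquad\alpha_2=\max\{1,\alpha(s-1)/s\}.$$

Then $\alpha_2\le\alpha$ and $(s-1)/\alpha_2\le s/\alpha$. Lemma 5 gives arcs $\gamma_j$ in $\mathbb R^{k_j}$ with exponents $\alpha_j$, for $j=1,2$. Translate and scale them so that $\gamma_j(0)=0$ and $\gamma_j([0,1])\subseteq\frac12U_j$. Let $a$ be a common constant in Lemma 5, taken smaller than the radii of $U_1$ and $U_2$.

For an integer $b\ge4$, let $K\subset(0,1)$ be the Cantor set of numbers whose base-$b$ digits all lie in $\{1,\dots,b-2\}$. Let $\tau$ be the distribution function of its natural probability measure. Then $\tau(0)=0$ and $\tau(1)=1$, and $\tau$ is constant on each component of $[0,1]\setminus K$. Its level sets are points or intervals of length at most $1/(b-1)$. Also,

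$$|\tau(t)-\tau(t')|\le C|t-t'|^\beta,\qquad\beta=\frac{\log(b-2)}{\log b}.$$

We use one of two parameter sets $I$, with an amplitude $\lambda$.

- *Continuous case*, available when $\alpha\beta\ge s$. Take $I=[0,1]$ and $\lambda=\lambda_0$.
- *Discrete case.* Take $I=\{0,\theta,2\theta,\dots,1\}$ with $\theta=b^{-m}$, and $\lambda=\lambda_0\theta^{(s/\alpha-\beta)_+}$. This set is disjoint from $K$.

The number $\lambda_0>0$ will be small. No constant $C$ below depends on $\lambda_0$ or $\theta$. In both cases, for $t,t'\in I$ and $\Delta=|t-t'|$,

$$\lambda|\tau(t)-\tau(t')|\le C\lambda_0\Delta^{s/\alpha_1}\le C\lambda_0\Delta^{(s-1)/\alpha_2}.\tag{1}$$

For $j=1,2$, let $E_j(t)\subseteq U_j$ be the closed ball with centre $\gamma_j(t)$ and radius $\frac a4\operatorname{dist}(t,K)^{1/\alpha_j}$. Set

$$Z=\bigcup_{t\in I}E_1(t)\times E_2(t)\times U_3\times\dots\times U_\ell .$$

In the continuous case, the centres and radii vary continuously, so $Z$ is compact and path-connected. It is regularly closed because the radii are positive for a dense set of $t$. In the discrete case, $Z$ is a finite union of products of nondegenerate balls, and it is $C\theta^{1/\alpha}$-connected. In both cases the uniform distribution on $Z$ has support $Z$.

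Suppose $\tau(t)\ne\tau(t')$. Then $K$ meets the interval between $t$ and $t'$, so both lie within $\Delta$ of $K$. Therefore

$$\tfrac a2\Delta^{1/\alpha_j}\le|p-p'|\le C\Delta^{1/\alpha_j}\qquad(p\in E_j(t),\ p'\in E_j(t')).\tag{2}$$

Let $E_2'(t)=E_2(t)+\lambda\tau(t)e$. By (1) and $s>2$, these shifted balls satisfy (2) with $a/4$ in place of $a/2$, once $\lambda_0$ is small. In particular, $\tau(t)$ is determined by any point of $E_1(t)$, of $E_2(t)$, or of $E_2'(t)$.

**Step 2 - The learned decoder.** Define the offset

$$h(t)=\int_0^tD_ef_2(\gamma_2(x))\,d\tau(x).$$

It depends on $t$ only through $\tau(t)$, and $|h(t)-h(t')|\le C|\tau(t)-\tau(t')|$.

In block 1, assign the constant polynomial $-\lambda h(t)$ to every point of $E_1(t)$. By (1) and (2),

$$\lambda|h(t)-h(t')|\le C\lambda_0|p-p'|^s\qquad(p\in E_1(t),\ p'\in E_1(t')).$$

Lemma 6 gives a function $H_1$, of $\mathrm{Lip}(s)$ norm at most $C\lambda_0$, that equals $-\lambda h(t)$ on $E_1(t)$.

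In block 2, put

$$F_t(y)=f_2(y-\lambda\tau(t)e)-f_2(y)+\lambda h(t).$$

On $Q_2$, this function and its derivatives up to order $r+1$ are $O(\lambda)$. Since $\tau$ is continuous and monotone,

$$F_t(y)-F_{t'}(y)=\lambda\int_{t'}^t\big[D_ef_2(\gamma_2(x))-D_ef_2(y-\lambda\tau(x)e)\big]\,d\tau(x).\tag{3}$$

Let $y\in E_2'(t)$ and $y'\in E_2'(t')$ with $\tau(t)\ne\tau(t')$, and put $\delta=|y-y'|$. Then $\delta$ is comparable to $\Delta^{1/\alpha_2}$, so (1) gives

$$\lambda|\tau(t)-\tau(t')|\le C\lambda_0\delta^{s-1}.$$

The two arguments of $D_ef_2$ in (3) are within $C\delta$ of each other. Hence $|F_t(y)-F_{t'}(y)|\le C\lambda_0\delta^s$. Differentiating (3) gives, for $1\le i\le r$,

$$\|D^i(F_t-F_{t'})(y)\|\le C\lambda_0\delta^{s-1}\le C\lambda_0\delta^{s-i}.$$

If instead $\tau(t)=\tau(t')$, then $F_t=F_{t'}$.

Assign to $y\in E_2'(t)$ the degree-$r$ Taylor polynomial $P_y$ of $F_t$ at $y$. Taylor's theorem gives $\|D^i(F_{t'}-P_{y'})(y)\|\le C\lambda|y-y'|^{r+1-i}$. Together with the preceding bounds, this verifies the hypothesis of Lemma 6. We obtain $H_2$, of norm at most $C\lambda_0$, that equals $F_t$ on $E_2'(t)$.

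Set $\hat f_j=f_j+H_j$ for $j=1,2$, and $\hat f_j=f_j$ for $j\ge3$. Then

$$\begin{aligned}\hat f_1(p)&=f_1(p)-\lambda h(t)&&(p\in E_1(t)),\\ \hat f_2(p+\lambda\tau(t)e)&=f_2(p)+\lambda h(t)&&(p\in E_2(t)).\end{aligned}\tag{4}$$

So $\hat f\circ u=f$ on $Z$, where

$$u(z)=(z_1,\ z_2+\lambda\tau(t)e,\ z_3,\dots,z_\ell).$$

For small $\lambda_0$, the map $\hat f$ is a sufficiently nonlinear embedding of $2Q$, it belongs to $\mathcal F$, and $u(Z)\subseteq Q$. The set $u(Z)$ is the same union as $Z$ with $E_2'$ in place of $E_2$. It is therefore regularly closed, and it is path-connected in the continuous case.

**Step 3 - A wrong image.** For $p\in E_2(1)$, let $z^p=(0,p,0,\dots,0)$. Take the first learned block from $t=0$ and the second from $t=1$. By (4), this produces

$$x_p=f(z^p)+\lambda h(1)\ \in\ \hat f(\mathrm{CPE}(\hat Z)).$$

We claim that $h(1)\notin\operatorname{range}Df(z^p)$ for some $p$. Otherwise $h(1)=Df(z^p)\xi(p)$, with $\xi$ smooth on the interior of $E_2(1)$. Differentiating in a direction $\zeta$ of block 2 shows that $D^2f_2(p)[\xi_2(p),\zeta]$ lies in the range of $Df(z^p)$. Sufficient nonlinearity then forces $\xi_2(p)=0$. So $h(1)\in T_1(0)+\sum_{j\ge3}T_j(0)$, which contradicts $(\ast)$.

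Fix such a $p$, which does not depend on $\theta$ or $\lambda_0$. The vector $h(1)$ has a nonzero component normal to the embedded manifold $f(2Q)$ at $f(z^p)$. For small $\lambda_0$, it follows that

$$\operatorname{dist}(x_p,f(2Q))\ge\lambda/C.\tag{5}$$

**Step 4 - Part (a).** Since $s<\kappa_s$, we can choose $\alpha$ and $b$ with $\alpha\beta\ge s$ and use the continuous case.

To define $\hat f$ on all of $\mathbb R^d$, precompose it with a smooth coordinatewise diffeomorphism $\mathbb R^d\to(2Q)^\circ$ that fixes $Q$ pointwise. To obtain $\hat g$, extend $\hat f^{-1}$ from the compact set $f(Z)$ by Tietze's theorem. This gives an instance, and $\mathrm{CPE}(Z)\subseteq Q$.

The instance is disentangled, because $u_2(z)$ determines $\tau(t)$ and hence $z_2$. Since $f$ is a homeomorphism onto its image, all points of that image near $f(z^p)$ belong to $f(2Q)$. By (5), for small $\lambda_0$ the point $x_p$ lies outside the image of $f$.

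**Step 5 - Part (b).** Take $f$ to be the map listing the monomials of degrees one and two in each block, and use the continuous case again. Here $k_1\ge3$. Rotate $\gamma_1$ so that $\gamma_1(1)=(\mu,0,\dots,0)$ with $\mu>0$. In the scalar coordinates of block 1, define

$$\Phi(p)=\nu\big(\exp(p_2)\cos(2\pi p_1/\mu),\ \exp(p_2)\sin(2\pi p_1/\mu),\ p_3,\dots,p_{k_1}\big),$$

with $\nu>0$ so small that $\Phi(Q_1)\subseteq U_1$. This is a local diffeomorphism. It identifies two points exactly when they differ by an integer multiple of $\gamma_1(1)$.

Take $b$ so large that the union of the $E_1(t)$ over any level set of $\tau$ has diameter less than $\mu$. Then $\Phi$ is injective on each such union.

Our ground truth has support $Z^*=u(Z)$ and decoder $f^*$, where

$$f_1^*=f_1\circ\Phi+H_1,\qquad f_j^*=\hat f_j\quad(j\ge2).$$

Blockwise local diffeomorphisms preserve sufficient nonlinearity, and so do small $C^2$ perturbations. For small $\lambda_0$, the map $f^*$ is therefore a sufficiently nonlinear immersion on $Q$. Moreover,

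$$f^*(u(z))=f(\Phi(z_1),z_2,\dots,z_\ell)\qquad(z\in Z).\tag{6}$$

The right side determines $z_2$, hence $\tau(t)$, and hence $z_1$. Thus $f^*$ is an injective immersion on the compact set $Z^*$, so it embeds a neighbourhood of $Z^*$.

The blocks $f_j^*$ with $j\ge2$ are injective. For block 1, suppose that $f_1^*(p)=f_1^*(p')$, where $p\in E_1(t)$ and $p'\in E_1(t')$. Then

$$f_1(\Phi(p))-f_1(\Phi(p'))=\lambda(h(t)-h(t')).$$

The left side lies in the range of an average of $Df_1$ over $U_1$. The right side is $\lambda(\tau(t)-\tau(t'))$ times an average of $D_ef_2$ over $U_2$. By $(\ast)$, we have $\tau(t)=\tau(t')$. It follows that $\Phi(p)=\Phi(p')$, and so $p=p'$.

Use $f$ as the learned decoder, with an encoder given by Tietze's theorem. By (6), reconstruction is exact. On an open piece of the support, varying the first true block changes only the first learned block. So disentanglement would require $z_1$ to be a function of $\Phi(z_1)$. But $\gamma_1(0)\ne\gamma_1(1)$, while $\Phi(\gamma_1(0))=\Phi(\gamma_1(1))$. ∎

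### A.3 Proof of Theorem 2

We prove estimates that serve both Theorems 2 and 3, in the following **local setting**.

- The maps $f$ and $\hat f$ are additive and $C^r$ on $2Q$, with $r\ge2$. Their derivatives of orders $1$ to $r$ are bounded by $L$.
- Both maps shrink distances by a factor of at most $L$. The least singular value of $W$ is at least $1/L$ on $2Q$.
- The $r$-th derivatives have a concave, increasing modulus of continuity $\omega$, with $\omega(0+)=0$ and $\omega(t)\ge t$ on $[0,1]$.
- The set $Z\subseteq Q$ is regularly closed, and $f(Z)\subseteq\hat f(Q)$.

The large constants $C$ and the small constant $\rho\in(0,1)$ below depend only on $f$, $L$, $r$, $\omega$, $Q$ and the dimensions.

The map $u=\hat f^{-1}\circ f$ is Lipschitz on $Z$, and it is a local $C^r$ diffeomorphism on $Z^\circ$. There its Jacobian has a block-permutation pattern, by [3, Theorem 1]. We recall the argument. Let $v=u^{-1}$, and differentiate $f\circ v=\hat f$ in directions $\xi,\xi'$ from different learned blocks. Full rank of $W$ forces the symmetric product of $Dv_j\xi$ and $Dv_j\xi'$ to vanish. So each $Dv_j$ involves only one learned block, and invertibility gives the pattern.

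On $Z^\circ$ we have $Du=D\hat f(u)^+Df$, where $+$ denotes the pseudoinverse. This expression is Lipschitz on all of $Z$, and its singular values lie in $[1/C,C]$. Two such matrices with different block permutations are at distance at least $1/C$. Hence the permutation is defined on all of $Z$, and it agrees at points within distance $\rho$.

Assume from now on that $Z$ is $\rho$-connected. Relabel the learned blocks so that the permutation is the identity. Define the offsets

$$c_j(z)=\hat f_j(u_j(z))-f_j(z_j),\qquad c=(c_1,\dots,c_\ell).$$

They are continuous and sum to zero. Because $Du$ is block diagonal, differentiating $\hat f\circ u=f$ gives

$$D\hat f_j(u_j)\,D_ju_j=Df_j(z_j)\quad\text{on }Z^\circ.\tag{7}$$

So $c$ is locally constant on $Z^\circ$.

We also need a transversality bound. For any vectors $a_j$ with $\sum_ja_j=0$, and any $z\in Q$,

$$\sum_j|a_j|\le C\sum_j|N_j(z_j)a_j|.\tag{8}$$

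To see this, write $a_j=Df_j\xi_j+N_ja_j$. Then $Df\,\xi=-\sum_jN_ja_j$, and $Df$ is uniformly injective.

**Lemma 7 (Flatness of the offsets).** *There is a function $\varphi(t)=C\omega(t)t^{r-1}$ with the following property. If $z,z'\in Z$ satisfy $|z-z'|\le\rho$, and $\delta=|z_j-z_j'|$, then*

$$|c_j(z')-c_j(z)|\le\varphi(\delta),\qquad|N_j(z_j)(c_j(z')-c_j(z))|\le\delta\varphi(\delta).$$

*Proof.* By continuity we may assume that $z,z'\in Z^\circ$. Write

$$p=z_j,\quad p'=z_j',\quad y=u_j(z),\quad y'=u_j(z'),\quad\eta=|y'-y|\le C\rho.$$

Let $A=Df_j(p)^\top$. By the inverse function theorem, $A\circ f_j$ has a local inverse on a ball of uniform radius. On a ball of uniform radius about $y$, we can therefore define

$$\psi(x)=(A\circ f_j)^{-1}\big(A(\hat f_j(x)-c_j(z))\big),\qquad R(x)=\hat f_j(x)-c_j(z)-f_j(\psi(x)).$$

Then $\psi(y)=p$, the derivatives of $\psi$ up to order $r$ are bounded by $C$, and $D^rR$ has modulus $C\omega$.

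Near $z$, the offset is constant and $u_j$ is a local diffeomorphism in $z_j$ alone. So $\psi$ is its inverse near $y$, and $R$ vanishes near $y$. Taylor's theorem gives

$$|R(y')|\le C\omega(\eta)\eta^r,\qquad\|DR(y')\|\le C\omega(\eta)\eta^{r-1}.$$

Put $q=\psi(y')$, so that $|q-p|\le C\eta$. By the definitions,

$$c_j(z')-c_j(z)=f_j(q)-f_j(p')+R(y').\tag{9}$$

Applying (7) at $z'$ gives

$$Df_j(p')=\big(Df_j(q)D\psi(y')+DR(y')\big)D_ju_j(z').$$

Since $N_j(q)Df_j(q)=0$, we obtain $\|N_j(q)Df_j(p')\|\le C\omega(\eta)\eta^{r-1}$.

On the other hand, let $\xi=p'-q$, so that $|\xi|\le C\rho$. Uniformly,

$$N_j(q)Df_j(p')\xi=N_j(q)D^2f_j(q)[\xi,\xi]+o(|\xi|^2).$$

The bound on $W$ shows that the main term has norm at least $|\xi|^2/C$. For small $\rho$, these two estimates give

$$|q-p'|\le C\omega(\eta)\eta^{r-1}.\tag{10}$$

By (9), the same bound holds for $|c_j(z')-c_j(z)|$. Next,

$$\eta\le L|\hat f_j(y')-\hat f_j(y)|\le C\delta+C\omega(\eta)\eta^{r-1}\le C\delta+\eta/2$$

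for small $\rho$. Thus $\eta\le C\delta$, and the first claim follows by concavity of $\omega$.

Both $q$ and $p'$ lie within $C\delta$ of $p$. So $\|N_j(p)Df_j\|\le C\delta$ on the segment between them. Applying $N_j(p)$ to (9) and using (10) proves the second claim. ∎

Combining Lemma 7 with (8) gives

$$|c(z')-c(z)|\le C\varepsilon\varphi(\varepsilon)\qquad\text{whenever }|z-z'|\le\varepsilon\le\rho.\tag{11}$$

**Lemma 8 (Drift along chains).** *Let $z,z'$ be joined by an $\varepsilon$-chain in $Z$, with $\varepsilon\le\rho/2$.*

*(i) For every $j$ and every $0<\delta\le\rho/2$,*

$$|c_j(z')-c_j(z)|\le C\delta^{-k_j}\big(\varphi(\delta)+\varepsilon\varphi(\varepsilon)\big).$$

*(ii) Suppose that $f$ has independent spans, or that $c_j$ is constant along the chain for every $j\ge3$. Then*

$$|c(z')-c(z)|\le C\varepsilon^{1-k_1}\varphi(\varepsilon).$$

*Proof.* **Step 1 - Shortcuts.** Partition $Q$ into at most $C$ boxes of diameter at most $\rho/2$. Partition $Q_j$ into at most $C\delta^{-k_j}$ boxes of diameter at most $\delta$. A *$j$-cell* is the set of points of $Z$ that lie in a given box of the first partition and have $j$-th block in a given box of the second. There are at most $C\delta^{-k_j}$ such cells.

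Suppose that a chain meets $m$ of the $j$-cells. From the current point, jump to the last point of the chain in the same cell. Then take one step of the chain, unless the end has been reached. Repeating this gives a *shortcut* with the same endpoints. It has at most $m$ steps, since no cell is used twice. Each step has length at most $\rho$ and moves block $j$ by at most $\delta+\varepsilon$.

By Lemma 7 and (11), each step changes $c_j$ by at most $\varphi(\delta)+C\varepsilon\varphi(\varepsilon)$. This proves (i).

For (ii), take $\delta=\varepsilon$ and put $w=\varphi(2\varepsilon)\le C\varphi(\varepsilon)$. By Lemma 7, each step of a shortcut changes $c_j$ by a vector whose normal component, at the starting point of the step, has norm at most $2\varepsilon w$.

**Step 2 - Independent spans.** Let $\Pi_j$ be the orthogonal projector onto $V_j^\perp$. Since $T_j(p)\subseteq V_j$, each step of the shortcut changes $\Pi_jc_j$ by at most $2\varepsilon w$. Hence

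$$|\Pi_j(c_j(z')-c_j(z))|\le C\varepsilon^{1-k_j}w.$$

By independence of the $V_j$, the linear map $(a_j)\mapsto(\Pi_ja_j)$ is injective on the subspace $\sum_ja_j=0$. This proves (ii) in the first case.

**Step 3 - Two moving offsets: separated pieces.** In the second case, $c_1+c_2$ is constant along the chain. Put

$$\chi(x)=|c_1(x)-c_1(z)|,\qquad M=\lfloor\chi(z')/(7w)\rfloor.$$

Each step of the chain changes $c_1$ by at most $w$. For $0\le i<M$, define the $i$-th *piece* as follows. It starts at the first point where $\chi\ge7iw$. It ends at the first later point where $c_1$ differs from its value at the start of the piece by at least $w$. That point exists because $\chi(z')\ge7(i+1)w$.

Along the piece, $c_1$ stays within $2w$ of its starting value. So $\chi$ stays in $[7iw-2w,\,7iw+3w]$. The values of $c_1$ on different pieces therefore differ by at least $2w$, and the same is true of $c_2$. Within a $j$-cell, $c_j$ varies by at most $w$. Hence, for $j=1,2$, no $j$-cell meets two pieces.

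**Step 4 - Each piece meets many cells.** Fix a piece and $j\in\{1,2\}$. Suppose that the piece meets $m_j$ of the $j$-cells, and let $x^0,x^1,\dots$ be its shortcut. Put

$$G_t=N_j(x_j^t)\big(c_j(x^t)-c_j(x^0)\big).$$

Then $G_0=0$, and

$$\begin{aligned}G_{t+1}-G_t={}&\big(N_j(x_j^{t+1})-N_j(x_j^t)\big)\big(c_j(x^{t+1})-c_j(x^0)\big)\\&+N_j(x_j^t)\big(c_j(x^{t+1})-c_j(x^t)\big).\end{aligned}$$

The first term is at most $C\varepsilon w$, because $N_j$ is Lipschitz and $c_j$ stays within $2w$ of $c_j(x^0)$. The second term is at most $2\varepsilon w$. So the final value of $G_t$ has norm at most $Cm_j\varepsilon w$.

The shortcuts for $j=1$ and $j=2$ end at the same point. Applying (8) there gives

$$w\le C(m_1+m_2)\varepsilon w.$$

Thus each piece meets at least $1/(C\varepsilon)$ cells of the two kinds together. There are at most $C\varepsilon^{-k_1}$ such cells, and the pieces do not share them. It follows that $M\le C\varepsilon^{1-k_1}$, and so

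$$\chi(z')\le7w(M+1)\le C\varepsilon^{1-k_1}w.\qquad∎$$

**Completion of the proof of Theorem 2.** Fix a point $z^0$ of the support. Translate the two latent spaces so that $z^0$ and $u(z^0)$ are both at the origin. On a small cube, the two decoders satisfy the local setting for some $L$ and $\omega$.

Replace $Z$ by the closure of $Z^\circ\cap B$, where $B$ is a small open ball about the origin. This set is regularly closed, contains $Z\cap B$, and has diameter at most $\rho$. Any path in $Z\cap B$ contains $\varepsilon$-chains between any two of its points, for every $\varepsilon>0$.

Apply Lemma 8(i) with $\delta=\varepsilon$. It bounds the change of $c_j$ along the path by $C\omega(\varepsilon)\varepsilon^{r-1-k_j}$. Letting $\varepsilon\to0$ shows that $c_j$ is constant along the path whenever $r>k_j$. There are now two cases.

- If $r\ge k_2+1$, all offsets with $j\ge2$ are constant. Then $c_1$ is constant too, since the offsets sum to zero.
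- Otherwise $r\ge k_1$. Either $f$ has independent spans, or $r>k_3$ and all offsets with $j\ge3$ are constant. Lemma 8(ii) then bounds the change of $c$ by $C\omega(\varepsilon)\varepsilon^{r-k_1}$, which tends to zero.

So the permutation and the offsets are locally constant along every path in the original support. By path-connectedness they are constant on $Z$. Hence

$$\hat f_{\pi(j)}(u_{\pi(j)}(z))=f_j(z_j)+c_j\qquad(z\in Z).$$

Both block decoders are injective. Therefore $u_{\pi(j)}(z)=u_{\pi(j)}(z')$ if and only if $z_j=z_j'$. This defines the bijections $\bar u_j$. ∎

### A.4 Proofs of Theorem 3 and Corollary 4

**Upper bounds.** Every pair $(Z,\hat f)$ in the definition of $\mathrm{Err}$ satisfies the local setting with $\omega(t)=Ct^\sigma$. So $\varphi(t)=Ct^{s-1}$. For any $z^1,\dots,z^\ell\in Z$,

$$\sum_j\hat f_j(u_j(z^j))-\sum_jf_j(z_j^j)=\sum_j\big(c_j(z^j)-c_j(z^1)\big).$$

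As these points vary, the two sums on the left range over $\hat f(\mathrm{CPE}(\hat Z))$ and $f(\mathrm{CPE}(Z))$. The Hausdorff distance is therefore at most $\ell$ times the oscillation of $c$ on $Z$.

For (b), apply Lemma 8(i) to each $j\ge2$ with $\delta=\varepsilon^{s/(s-1)}$, and use $c_1=-\sum_{j\ge2}c_j$. Part (c) is Lemma 8(ii). Finally, $\mathrm{Err}$ is bounded, because the two sets have bounded diameter and both contain $f(Z)$.

**Lower bound.** Use the discrete case of Appendix A.2, with the largest $\theta=b^{-m}$ such that $C\theta^{1/\alpha}\le\varepsilon$. Then $Z$ is $\varepsilon$-connected, and (5) gives

$$\mathrm{Err}(\varepsilon)\ge\frac{\lambda_0}{C}\,\varepsilon^{(s-\alpha\beta)_+}.$$

The product $\alpha\beta$ can be taken arbitrarily close to $\kappa_s$. If $s<\kappa$, it can be taken larger than $s$. This proves (a), and with the upper bounds it proves the final assertion. ∎

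**Proof of Corollary 4.** Keep the same $\hat f$, and replace $Z$ by its closed $\varepsilon$-neighbourhood. This is a connected finite union of convex bodies.

For each $t\in I$, consider the map

$$z\mapsto f(z)-\hat f\big(z_1,\,z_2+\lambda\tau(t)e,\,z_3,\dots,z_\ell\big).$$

It has bounded $\mathrm{Lip}(s)$ norm. It vanishes on the product of balls indexed by $t$, and so do its derivatives up to order $r$. It is therefore $O(\varepsilon^s)$ within distance $\varepsilon$ of that product.

Encode an image by projecting it to the nearest point of $\hat f(2Q)$ and applying $\hat f^{-1}$. The uniform $C^2$ and embedding bounds make this map continuous on the training images when $\varepsilon$ is small. Extend it by Tietze's theorem. The reconstruction error is then $O(\varepsilon^s)$. The codes of the original training images are unchanged, so $x_p$ is still a recombined image, and (5) applies. ∎
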